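\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\COR}{\textup{COR}}
\newcommand{\CUT}{\textup{CUT}}
\newcommand{\rankpsd}{\textup{rank}_{\textup{psd}}\,}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
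\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}

\title{The Positive Semidefinite Rank of the Cut Polytope is $2^{n-o(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The positive semidefinite rank (psd rank) of a polytope is the size of the
smallest semidefinite program that describes it. It never exceeds the number
of vertices. We prove that for the cut and correlation polytopes this trivial
bound has the correct exponent: their psd rank is at least
$2^{n-O(n^{29/30})}$. Earlier work gives $2^{\Omega(n)}$ for semidefinite lifts
and $1.5^n$ for linear lifts. In particular, a nonnegative matrix with $p$ rows
can have rank $O(\log^2p)$ and psd rank $p^{1-o(1)}$. The main new tool is a
Harnack-type inequality, in the semidefinite order, for the image of a psd
factorization under a random integer linear map.
\end{abstract}

\maketitle
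\tableofcontents

\section{Introduction}

A polytope with very many facets can be the projection of a convex set with a
short description. Finding such descriptions is a basic task in optimization,
and their size is governed by matrix factorizations. The \emph{psd rank} of a
nonnegative matrix is the least $k$ such that its entries can be written as
$\trace(A_iB_j)$ with $k\times k$ positive semidefinite (psd) matrices $A_i$ and
$B_j$. The psd rank of a polytope is that of its slack matrix, and it equals the
size of the smallest semidefinite lift of the polytope \cite{GPT13}. Diagonal
factors correspond to nonnegative rank and to linear lifts \cite{Yan91}.

The central example is the \emph{correlation polytope}
\[
\COR_n=\conv\{xx^T : x\in\{0,1\}^n\},
\]
which is linearly isomorphic to the \emph{cut polytope} $\CUT_{n+1}$ of the
complete graph on $n+1$ vertices \cite{DS90}. Optimizing over it is binary
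quadratic programming. It has a lift of size $2^n$, with one nonnegative
variable for each vertex, and this lift amounts to exhaustive search. How much
can semidefinite programming save?

For linear lifts, a lower bound $2^{\Omega(n)}$ was proved in \cite{FMP15} and
sharpened to $1.5^n$ in \cite{KW15}. For semidefinite lifts, exponential bounds
were at first known only for unspecified $0/1$-polytopes, by counting
\cite{BDP15}. Fawzi, Gouveia, Parrilo, Robinson and Thomas asked for an explicit
family, and named cut polytopes as candidates \cite[Problem~9.8]{FGPRT15}. Lee,
Raghavendra and Steurer then proved the bound $2^{\Omega(n^{2/13})}$ for
$\COR_n$ \cite{LRS15}. Much stronger bounds have appeared recently, for the
perfect matching polytope \cite{Ope26}, for relaxations of constraint
satisfaction problems by Kothari and Lin \cite{KL26}, and for stable set
polytopes by Pelleriti and Pokutta \cite{PP26}. The stable set polytope of an
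$n$-vertex graph is a projection of a face of $\COR_n$, so
\cite[Main Theorem~4]{PP26} gives $\rankpsd(\COR_n)\ge2^{\Omega(n)}$. This leaves
room for an exponential saving over exhaustive search. We show that there is
none.

\begin{theorem}\label{thm:main}
We have
\[
2^{\,n-O(n^{29/30})}\;\le\;\rankpsd(\COR_n)=\rankpsd(\CUT_{n+1})\;\le\;2^n .
\]
The lower bound also holds for factorizations by complex Hermitian matrices.
\end{theorem}

The same bounds follow for linear lifts. The theorem also bears on the
comparison of rank with psd rank in \cite[Section~5]{FGPRT15}, because the slack
matrix of $\COR_n$ has rank $\binom{n+1}2+1$.

\begin{corollary}\label{cor:ranks}
There are nonnegative matrices with $p$ rows, rank $O(\log^2p)$ and psd rank
$p^{1-o(1)}$.
\end{corollary}

Kwan, Sauermann and Zhao constructed $p\times p$ matrices of rank $p^{o(1)}$ and
nonnegative rank $p^{1-o(1)}$ \cite{KSZ22}. Their matrices are entrywise squares
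of matrices of small rank, and so have small psd rank.

Factors of size $k$ live in a space of dimension about $k^2$. Once $k$ is well
above $2^{n/2}$, the factors attached to the $2^n$ vertices may be linearly
independent, and estimates in the Frobenius norm say little about them. We
therefore work in the semidefinite order. For a random integer matrix $L$, we add
up the factors over each fiber of the map $x\mapsto Lx$. We prove that if $k$ is
somewhat less than $2^n$, then each of these sums is dominated by a moderate
multiple of an average of such sums. This produces a factorization on a smaller
cube whose factors have very large size but small norm. We then show that no such
factorization can represent a random bilinear inequality for a code.

The second step relies on two earlier ideas: the decomposition of a noisy psd
function into squares from \cite{KL26}, and the truncated noise kernel on strings
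of bounded independence from \cite{PP26}. The versions stated there lose a factor
that depends on $k$. We cannot afford this, so we prove the variants that we
need.

\subsection{Paper outline}
Section~\ref{sec:definitions} introduces bounded factorizations, reduces
Theorem~\ref{thm:main} to two statements about them, and collects some tools.

Section~\ref{sec:maps} shows that one random linear map flattens all but a small
fraction of a psd-valued function. In Section~\ref{sec:cubes} we iterate this to
obtain a pointwise inequality, and use it to turn a small factorization into a
bounded one.

Section~\ref{sec:noise} treats noise and bounded independence, and
Section~\ref{sec:lower} proves the lower bound for bounded factorizations. These
two sections do not depend on the preceding two. Some problems are listed in
Section~\ref{sec:open}.

\section{Definitions and tools}\label{sec:definitions}

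From now on psd matrices are Hermitian, and $\langle A,B\rangle=\trace(AB)$. The
operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_1$. For $X\succeq0$ we put $\|v\|_X=(v^*Xv)^{1/2}$, and $\one[X>a]$ is
the spectral projection onto the eigenvalues above $a$, so that
$\one[X>a]\preceq X/a$. A \emph{state} is a psd matrix of trace one. We write
$e(t)=e^{2\pi it}$ and $[0,a)=\{0,\dots,a-1\}$. For $\theta\in\RR/\ZZ$,
$|\theta|$ is the distance to zero. The symbol $\log$ denotes the binary
logarithm. Throughout, $g$ is a sufficiently large integer, and implied constants
are absolute.

\subsection{Bounded factorizations}
Let $\cQ_n$ be the cone of multilinear polynomials of degree at most two that are
nonnegative on $\{0,1\}^n$. By Farkas' lemma these are the nonnegative
combinations of the slack functions of the facets of $\COR_n$. Hence a psd
factorization of the slack matrix is the same as a family of psd matrices $A_x$
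and $B_f$ with
\begin{equation}\label{eq:fact}
f(x)=\langle A_x,B_f\rangle\qquad(x\in\{0,1\}^n,\ f\in\cQ_n).
\end{equation}
We call this a \emph{factorization of $\cQ_n$}.

\begin{definition}
A factorization of $\cQ_n$ is \emph{$\Gamma$-bounded} if $A_x\preceq I$ for all
$x$, and $\trace B_f\le\Gamma$ whenever the coefficients of $f$ lie in $[-1,1]$.
\end{definition}

\begin{example}
Let $A_x$ be the projection onto the coordinate $x$, and let $B_f$ be the
diagonal matrix of values of $f$. This factorization has size $2^n$, and it is
$\Gamma$-bounded only for $\Gamma\ge2^n$. Theorem~\ref{thm:B} below says that
$\Gamma$ remains huge even when the size is allowed to be much larger than the
number of vertices. $\lozenge$
\end{example}

\begin{theorem}\label{thm:A}
Let $n=g^{30}$ and $n'=g^{18}$. If $\cQ_n$ has a factorization of size at most
$2^{n-3g^{29}}$, then $\cQ_{n'}$ has a $\Gamma$-bounded factorization of size at
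most $2^n$ with $\log\Gamma=O(g^{16}\log^2g)$.
\end{theorem}

\begin{theorem}\label{thm:B}
Let $n=g^{30}$ and $n'=g^{18}$. If $\cQ_{n'}$ has a $\Gamma$-bounded
factorization of size at most $2^n$, then $\ln\Gamma\ge g^{17}/6$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=g^{30}$, the two theorems rule out factorizations of size at most
$2^{n-3g^{29}}$. For general $n$, put $g=\lfloor n^{1/30}\rfloor$ and restrict
\eqref{eq:fact} to a subcube of dimension $g^{30}=n-O(n^{29/30})$.
\end{proof}

In the rest of the proof, $n=g^{30}$ and $n'=g^{18}$.

\subsection{Duality, smoothing and random products}

\begin{lemma}\label{lem:dual}
Let $X$ be a random Hermitian matrix on a finite probability space. Then
\[
\min\{\|\EE F\| : F\succeq0,\ F\succeq X\}
=\max\{\EE\langle\sigma,X\rangle : 0\preceq\sigma\preceq\tau\},
\]
where $F$ and $\sigma$ range over random matrices on that space, and $\tau$ over
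deterministic states.
\end{lemma}

\begin{proof}
These are dual semidefinite programs, and both are strictly feasible.
\end{proof}

For a function $P$ on $\ZZ/N\ZZ$ and $\theta\in N^{-1}\ZZ/\ZZ$, put
$\widehat P(\theta)=\sum_ue(\theta u)P(u)$.

\begin{lemma}\label{lem:smooth}
For $b\ge4$ there is a scalar function $\kappa$ on $\ZZ/N\ZZ$ with
$\sum_u|\kappa(u)|=O(1/b)$ such that, for every $P$ with values in a complex
normed space and every $u$,
\[
\|P(u+1)-P(u)-(\kappa*P)(u)\|\le\frac2N\sum_{|\theta|\ge1/b}\|\widehat P(\theta)\|.
\]
\end{lemma}

\begin{proof}
Fix an even Schwartz function $\chi$ whose Fourier transform takes values in
$[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_b$ be
the periodization modulo $N$ of $u\mapsto\chi(u/b)/b$, and put
$\kappa(u)=\chi_b(u+1)-\chi_b(u)$. By Poisson summation
$\widehat{\chi_b}(\theta)=\widehat\chi(b|\theta|)$. Now apply Fourier inversion.
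\end{proof}

In the next two statements all random matrices are adapted to a filtration, and
$\EE_{i-1}$ is expectation given the past.

\begin{lemma}\label{lem:product}
Let $C_i=C_i'+C_i''$, $1\le i\le\ell$, be $k\times k$ matrices with
$\|C_i'\|\le a\le1$, $\|C_i''\|\le1$ and
$\EE_{i-1}(C_i'')^*C_i''\preceq\delta I$, where $\delta\le1$. For every $\rho>0$
there is a random variable $Z\ge0$ with
\[
\|C_\ell\cdots C_1\|\le\sum_{j<\rho}\binom\ell ja^{\ell-j}+Z,
\qquad \EE Z\le2^\ell\sqrt{k\delta^\rho}.
\]
\end{lemma}

\begin{proof}
Expand the product. A term with $j$ factors $C_i''$ has norm at most
$a^{\ell-j}$. By successive conditioning, its squared Frobenius norm has
expectation at most $k\delta^j$. Use the first bound for $j<\rho$ and the second
for $j\ge\rho$.
\end{proof}

\begin{corollary}\label{cor:growth}
Let $S_0,\dots,S_\ell$ be psd matrices of size at most $4^n$, with $\ell\le n$.
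Suppose that $S_0\preceq I$, $S_i\preceq2S_{i-1}$ and
$\EE_{i-1}(S_i-S_{i-1})^2\preceq2^{-u}I$, where $1\le u\le n$. Then
$\|S_\ell\|\le n^{O(n/u)}$ with probability at least $1-2^{-10n}$.
\end{corollary}

\begin{proof}
Put $Y_0=(S_0+I)^{1/2}$ and, recursively,
\[
X_i=(Y_{i-1}^*)^{-1}(S_i-S_{i-1})Y_{i-1}^{-1},\qquad
C_i=(I+X_i)^{1/2},\qquad Y_i=C_iY_{i-1}.
\]
Then $Y_i^*Y_i=S_i+I$, so $\|Y_i^{-1}\|\le1$ and $0\prec I+X_i\preceq2I$.
Moreover $(C_i-I)^2\preceq X_i^2$ and $\EE_{i-1}X_i^2\preceq2^{-u}I$. Apply
Lemma~\ref{lem:product} with $C_i'=I$ and $\rho=24n/u$. It gives
$\EE Z\le2^{-10n}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Relative entropy and distance}
Let $\KL(X\|Y)=\trace X(\log X-\log Y)$. Let $\dist(X,Y)$ be the Bures distance,
that is, the minimum of $\|\psi-\psi'\|_F$ over square matrices with
$\psi^*\psi=X$ and $\psi'^*\psi'=Y$. One may prescribe $\psi$ in this minimum.
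The Bures distance is a metric, and $\dist(X,Y)^2\le\|X-Y\|_1$. Its square is
additive over diagonal blocks, and it does not increase when the off-diagonal
blocks of $X$ and $Y$ are deleted; see \cite{Wat18}. We use three more standard
facts.
\begin{itemize}
\item[(E1)] If $\omega,\omega'$ are states and $\Pi$ is a projection, then
$\KL(\omega\|\omega')\ge0$ and
\[
\KL(\omega\|\omega')\ge\langle\omega,\Pi\rangle\log(1/\langle\omega',\Pi\rangle)-1 .
\]
This is monotonicity of relative entropy under a measurement \cite{Wat18}.
\item[(E2)] If $X_0,X_1\succeq0$, $\trace(X_0+X_1)=1$ and
$\bar X=(X_0+X_1)/2$, then
\[
\KL(X_0\|\bar X)+\KL(X_1\|\bar X)\le H_2\big(\dist(X_0,X_1)^2/2\big),
\]
where $H_2$ is the binary entropy. This is the entropic uncertainty relation of
\cite{BCC10} for the unit vector $e_0\otimes\psi_0+e_1\otimes\psi_1$, where
$\psi_0,\psi_1$ attain the distance.
\item[(E3)] For every $\epsilon>0$ there is $C_\epsilon$ with the following
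property. For all states $\omega,\bar\omega$ with
$\KL(\omega\|\bar\omega)<\infty$, some state $\omega'$ satisfies
$\dist(\omega,\omega')\le\epsilon$ and
$\omega'\preceq2^{C_\epsilon(\KL(\omega\|\bar\omega)+1)}\bar\omega$. This is the
substate theorem \cite{JRS09,JN12}.
\end{itemize}
We identify a random family of psd matrices with the block diagonal matrix formed
by all their values, each weighted by its probability.

\section{Random linear maps}\label{sec:maps}

In this section and the next we use the parameters
\begin{gather*}
m=g^4,\qquad q=g^5,\qquad T=g^{10},\qquad D=g^{23},\qquad
c=\lceil10\log n\rceil,\qquad N=2^{T+c},\\
\beta=2^{-D/4},\qquad \gamma=2^{-14},\qquad \eta=2^{-100n/q}.
\end{gather*}
Note that $N^m=2^{o(D)}$ and $\log(1/\eta)=100g^2D$.

\subsection{Spread families}
For $w\in\ZZ^d$, let $\Phi_\alpha(w)$ be the unit vector with coordinates
$2^{-d/2}e(\alpha\,U\cdot w)$, where $U\in\{0,1\}^d$.

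\begin{definition}
A finite family of psd matrices $Q_i$ with labels $w_i\in\ZZ^d$ is
\emph{$\delta$-spread relative to} $S\succ0$ if
\[
\sum_i\Phi_\alpha(w_i)\Phi_\alpha(w_i)^*\otimes Q_i\preceq\delta\,I\otimes S
\qquad\text{for all }\alpha\in N^{-1}\ZZ\text{ with }\tfrac14\le\alpha\le\tfrac34 .
\]
\end{definition}

This property depends only on the sum of the matrices with each given label, and
it persists when these sums decrease. It gives a second moment bound of the kind
used for hashing in quantum information theory \cite{Ren05}.

\begin{lemma}\label{lem:second}
Suppose that $(Q_i)$ is $\delta$-spread relative to $I$, and that
$\sum_iQ_i\preceq I$. Let $\alpha$ be as above, let $|c_i|\le1$, and let $U$ be
uniform in $\{0,1\}^d$. Then $Z=\sum_ic_ie(\alpha\,U\cdot w_i)Q_i$ satisfies
$\EE Z^*Z\preceq\delta I$.
\end{lemma}

\begin{proof}
We have $\EE\|Zv\|^2=\|\sum_ic_i\Phi_\alpha(w_i)\otimes Q_iv\|^2$. The inner
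product of the last vector with a unit vector $u$ is at most
$\sum_i\|(\Phi_\alpha(w_i)^*\otimes Q_i^{1/2})u\|\,\|Q_i^{1/2}v\|$ in absolute
value. By Cauchy--Schwarz this is at most $\sqrt\delta\,\|v\|$.
\end{proof}

\subsection{An entropy bound}
Fix psd matrices $Q_w$, labelled by $w\in[0,n^2)^D$, that are $\beta$-spread
relative to some $S\succeq\sum_wQ_w$. Fix also an integer $a$ with
$c\le a\le T-8cm$.

Let $L$ be uniform in $[0,2^T)^{m\times D}$. Its \emph{plane} $(j,i)$ is the
vector in $\{0,1\}^D$ formed by the binary digits of weight $2^i$ in row $j$. The
planes are independent and uniform. Independently choose a \emph{grid}
$\lambda=(z,\ell_0)$, uniformly subject to
\[
z\in[0,2^T)^m,\qquad \ell_0\in\{a,\ a+4c,\ \dots,\ a+4c(m-1)\}.
\]
Its \emph{cells} are the fibers of the map
$t\mapsto\lfloor(t+z)/2^{\ell_0}\rfloor$ on $\ZZ^m$. Put
$Q(t)=\sum_{w:\,Lw=t}Q_w$, and let $\bar Q(t)$ be the average of $Q$ over the
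cell of $t$. We first compare $Q$ with $\bar Q$ through a matrix that carries
limited information about $L$.

\begin{lemma}\label{lem:entropy}
Assume $S=I$. Let $\sigma$ be a function of $L$ with $\EE\trace\sigma=1$ and
$0\preceq\sigma\preceq\tau/\eta$ for a fixed state $\tau$. Suppose that
$\mu=\EE\langle\sigma,\sum_wQ_w\rangle\ge\gamma$. Let $\omega$ and $\bar\omega$
be the states with blocks $\mu^{-1}\sigma^{1/2}Q(t)\sigma^{1/2}$ and
$\mu^{-1}\sigma^{1/2}\bar Q(t)\sigma^{1/2}$, indexed by $(L,\lambda,t)$. Then
$\KL(\omega\|\bar\omega)=O(g^2\log^2n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: one digit at a time.} Condition on $\ell_0$. Starting from the cell
of $t$, reveal the binary digits of $t+z$ coordinate by coordinate. Within
coordinate $j$, go from position $\ell=\ell_0-1$ down to $\ell=0$. For the digit
$(j,\ell)$, define block diagonal matrices $X_0$ and $X_1$ whose blocks are
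indexed by $L$, $z$ and the data revealed before that digit. A block of $X_0$
(respectively $X_1$) is the sum of the compatible blocks of $\omega$ in which the
digit is $0$ (respectively $1$). By the chain rule, $\KL(\omega\|\bar\omega)$ is
the average over $\ell_0$ of the sum over $(j,\ell)$ of the left side of (E2).
There are at most $mT\le n$ digits, and $H_2(p)=O(p\log n+n^{-2})$. So it
suffices to prove
\begin{equation}\label{eq:digits}
\EE_{\ell_0}\sum_{j,\ell}\dist(X_0,X_1)^2=O(g^2\log n).
\end{equation}

\emph{Step 2: a digit is unbiased outside a rare subspace.} Let
$\mathcal I(j,i)$ consist of all planes of the rows before $j$, the planes of row
$j$ in positions at least $i$, and the planes of later rows in positions at least
$\ell_0-c$. Fix $(j,\ell)$, and obtain $\tilde L$ from $L$ by setting the planes
outside $\mathcal I(j,\ell-c)$ to zero. The entries of $w$ sum to at most $n^3$.
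Hence, for given $L$ and $w$, the digit and the data revealed before it are the
same for $Lw$ and $\tilde Lw$, except with probability at most
$mn^32^{-c}\le n^{-6}$ over $z$. We may therefore define $X_0,X_1$ using
$\tilde Lw$, at a cost of $O(n^{-3})$ in distance.

Put $\ell'=\max(\ell-c,0)$ and write $(\tilde Lw)_j=2^{\ell'}u(w)$. Let $y(w)$ be
the revealed data in the coordinates other than $j$. It does not depend on row
$j$ of $L$, and for given $z$ it lies in a fixed set of size at most $N^{m-1}$.
Let $P(y,u)$ be the sum of the $Q_w$ with $y(w)=y$ and $u(w)=u$. Since
$0\le u(w)<N/2$, we may take $u$ modulo $N$. With Fourier transforms taken in
$u$, define
\[
F=\EE_z\sum_y\sum_{|\theta|\ge2^{-2c}}\widehat P(y,\theta)^*\widehat P(y,\theta),
\qquad \Pi=\one[F>\sqrt\beta\,].
\]
These matrices depend only on the planes in $\mathcal I(j,\ell-c)$. For each
$\theta$ in the sum there is $0\le i\le2c$ with
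$2^i\theta\in[\frac14,\frac34]$ modulo one. Apply Lemma~\ref{lem:second} to the
plane $(j,\ell'+i)$, with all other planes fixed. This plane lies outside
$\mathcal I(j,\ell+3c)$, so
\begin{equation}\label{eq:rare}
\EE\big[\Pi\mid\text{planes in }\mathcal I(j,\ell+3c)\big]
\preceq N^m\sqrt\beta\,I\preceq2^{-D/10}I .
\end{equation}

Let $Y=(I-\Pi)\sigma^{1/2}$, and replace each block $\sigma^{1/2}P\sigma^{1/2}$
by $Y^*PY$. This moves $X_0$ and $X_1$ by a squared distance of
$O(\EE\langle\sigma,\Pi\rangle)$. Adding $2^{\ell-\ell'}\le2^c$ to $u$ turns a
digit $0$ into a digit $1$ and keeps the earlier data. So the difference of the
two new matrices has trace norm at most
\[
\frac{2^c}\mu\,\EE\sum_{y,u}\big\|Y^*(P(y,u+1)-P(y,u))Y\big\|_1
=O\big(2^{-c}+2^cN^m\beta^{1/4}\big).
\]
Here we used Lemma~\ref{lem:smooth} with $b=2^{2c}$, together with
$\EE_z\|Y^*\widehat P(y,\theta)Y\|_1\le\beta^{1/4}\|Y\|_F^2$. Altogether,
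\begin{equation}\label{eq:onedigit}
\dist(X_0,X_1)^2=O\big(\EE\langle\sigma,\Pi\rangle+n^{-6}\big).
\end{equation}

\emph{Step 3: $\sigma$ meets few of the rare subspaces.} For a set $\mathcal I$
of planes, let $\sigma_{\mathcal I}$ be the expectation of $\sigma$ given these
planes, and put $\Delta(\mathcal I)=\EE\,\KL(\sigma_{\mathcal I}\|\tau)$. For
$\mathcal I\subseteq\mathcal I'$ we have
$\Delta(\mathcal I')-\Delta(\mathcal I)
=\EE\,\KL(\sigma_{\mathcal I'}\|\sigma_{\mathcal I})$,
which is the relative entropy of two states. So $\Delta$ is monotone. Also
$0\le\Delta\le\log(1/\eta)$, because the logarithm is operator monotone. By (E1)
and \eqref{eq:rare},
\[
\EE\langle\sigma,\Pi\rangle\le\frac{10}D
\Big(\Delta(\mathcal I(j,\ell-c))-\Delta(\mathcal I(j,\ell+3c))+1\Big).
\]
Let $\Delta_j(i)$ be the value of $\Delta$ on the set formed by the rows before
$j$ and by all planes in positions at least $i$. For fixed $j$, the differences
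above sum over $\ell$ to at most $4c$ times
\begin{multline*}
\Delta(\mathcal I(j,0))-\Delta(\mathcal I(j,\ell_0+3c))\\
\le\big[\Delta_{j+1}(\ell_0-c)-\Delta_j(\ell_0-c)\big]
+\big[\Delta_j(\ell_0-c)-\Delta_j(\ell_0+3c)\big].
\end{multline*}
The first bracket telescopes over $j$. The second telescopes over the $m$ values
of $\ell_0$, so its average is at most $\log(1/\eta)/m$ for each $j$. Hence
\[
\EE_{\ell_0}\sum_{j,\ell}\EE\langle\sigma,\Pi\rangle
\le\frac{10}D\big(8c\log(1/\eta)+mT\big)=O(g^2\log n).
\]
Together with \eqref{eq:onedigit}, this proves \eqref{eq:digits}.
\end{proof}

\subsection{Flat part and remainder}
By duality, the entropy bound yields a decomposition of $Q$. It is important that
there is no constant factor in (ii) below.

\begin{proposition}\label{prop:round}
There is $\Lambda=2^{O(g^2\log^2n)}$, depending only on $g$, with the following
property. In the setting above there are psd matrices $Q^\circ(t)$, depending on
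$(L,\lambda)$, and a psd matrix $F$, depending on $L$, such that
\begin{itemize}
\item[(i)] $\|v\|_{Q(t)}\le\sqrt\Lambda\,\|v\|_{\bar Q(t)}+\|v\|_{Q^\circ(t)}$
for all $v$ and $t$;
\item[(ii)] $\sum_{t\in C}Q^\circ(t)\preceq\sum_{t\in C}Q(t)$ for every cell $C$;
\item[(iii)] $\EE_\lambda\sum_tQ^\circ(t)\preceq\gamma S+F$ and
$\EE F\preceq\eta S$.
\end{itemize}
\end{proposition}

\begin{proof}
After a congruence we may assume $S=I$. Put $W(t)=Q(t)^{1/2}$. Given square
matrices $W'(t)$ depending on $(L,\lambda)$, put
$Q^\circ(t)=(W(t)-W'(t))^*(W(t)-W'(t))$. Call $W'$ \emph{admissible} if
$W'(t)^*W'(t)\preceq\Lambda\bar Q(t)$ for all $t$ and (ii) holds. Every
admissible $W'$ satisfies (i). The admissible $W'$ form a compact convex set that
contains zero.

Suppose that no admissible $W'$ satisfies (iii). By Lemma~\ref{lem:dual} and the
minimax theorem, there are a state $\tau$ and a function
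$0\preceq\sigma\preceq\tau$ of $L$ such that
\[
\EE\Big\langle\sigma,\sum_tQ^\circ(t)-\gamma I\Big\rangle>\eta
\qquad\text{for all admissible }W'.
\]
The choice $W'=0$ shows that $\EE\trace\sigma>\eta$. Rescale $\sigma$ so that
$\EE\trace\sigma=1$. Then $\sigma$ satisfies the hypotheses of
Lemma~\ref{lem:entropy}, and
\begin{equation}\label{eq:contra}
\EE\sum_t\|(W(t)-W'(t))\sigma^{1/2}\|_F^2>\gamma
\qquad\text{for all admissible }W'.
\end{equation}
Apply (E3) with $\epsilon=\sqrt\gamma/2$, and delete the off-diagonal blocks of
the resulting state. Since $\mu\le1$, we obtain matrices
$\psi(t)=V(t)\bar Q(t)^{1/2}\sigma^{1/2}$ with
\[
\|V(t)\|^2\le\Lambda'=2^{O(g^2\log^2n)},\qquad
\EE\sum_t\|W(t)\sigma^{1/2}-\psi(t)\|_F^2\le\gamma/4 .
\]

Fix $(L,\lambda)$ and a cell $C$. Stack the matrices $W(t)$, $\psi(t)$ and
$|C|^{-1/2}V(t)$, for $t\in C$, into block columns $W$, $\psi$ and $V$. Then
$\psi=VX$ for a matrix $X$ with $\|X\|_F=\|W\sigma^{1/2}\|_F$. On this cell
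define
\[
W'=V(V^*V+\gamma I)^{-1}V^*W,\qquad\text{so that}\qquad
W-W'=\Xi W,\quad \Xi=\gamma(VV^*+\gamma I)^{-1}.
\]
Condition (ii) holds because $\|\Xi\|\le1$. Since
$\|(V^*V+\gamma I)^{-1}V^*\|\le1/(2\sqrt\gamma)$, we also have
$W'(t)^*W'(t)\preceq\frac{\Lambda'}{4\gamma}\bar Q(t)$. So $W'$ is admissible for
$\Lambda=\Lambda'/(4\gamma)$. Finally $\|\Xi V\|\le\sqrt\gamma/2$, whence
\[
\|(W-W')\sigma^{1/2}\|_F\le\|W\sigma^{1/2}-\psi\|_F
+\tfrac12\sqrt\gamma\,\|W\sigma^{1/2}\|_F .
\]
By Minkowski's inequality the left side of \eqref{eq:contra} is at most $\gamma$.
This is a contradiction.
\end{proof}

\section{From small factorizations to bounded ones}\label{sec:cubes}

\subsection{A Harnack inequality}
Proposition~\ref{prop:round} says nothing about any single point $t$, since the
remainder could be concentrated there. We apply it to the remainder again and
again, with cells of increasing size, until what is left is negligible at every
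point.

\begin{theorem}\label{thm:harnack}
There are a random $m\times n$ matrix $L$, with nonnegative integer entries and
row sums at most $N/4$, and a function $\varphi:\ZZ^m\to\RR_+$ with
$\sum_t\varphi(t)=2^{O(g^2\log^2n)}$, such that the following holds. Let $A_x$,
$x\in\{0,1\}^n$, be psd matrices of size at most $2^n$, and let $S\succ0$ satisfy
\[
\sum_xA_x\preceq S,\qquad A_x\preceq2^{-g^{29}}S\quad\text{for all }x.
\]
Put $G(t)=\sum_{x:\,Lx=t}A_x$. Then with probability at least $1-2^{-2n}$,
\[
G(b+w)\preceq\sum_t\varphi(t-b)G(t)+N^{-m}S
\qquad\text{for all }b\in\ZZ^m,\ w\in\{0,1\}^m .
\]
Moreover, $L$ is the sum of a uniform matrix in $[0,n^2)^{m\times n}$ and a
matrix independent of it.
\end{theorem}

\begin{proof}
We may assume $S=I$. Put $D_1=\dots=D_q=D$ and $D_{q+1}=qD=g^{28}$. Choose
independent uniform matrices
\[
L_0\in[0,n^2)^{m\times n},\qquad P_j\in[0,n)^{D_j\times n},\qquad
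L_j\in[0,2^T)^{m\times D_j}\qquad(1\le j\le q+1),
\]
and let $L=L_0+\sum_{j=1}^{q+1}L_jP_j$. Its row sums are at most
$2^Tn^4\le N/4$. Below, $w_j$ ranges over $[0,n^2)^{D_j}$, and
$w_{>j}=(w_{j+1},\dots,w_{q+1})$.

\emph{Step 1: spread families.} Let $G_j(w_j,w_{>j})$ be the sum of the $A_x$
with $P_ix=w_i$ for all $i\ge j$. Put
\[
S_j(w_{>j})=\sum_{w_j}G_j(w_j,w_{>j})+2^{-g^{29}/2}I .
\]
There are at most $n^{4qD}\le2^{g^{29}/2}$ values of $w_{>j}$, so
$\sum_{w_{>j}}S_j(w_{>j})\preceq2I$. We claim that, with probability at least
$1-2^{-9n}$, every family $G_j(\cdot,w_{>j})$ is $2^{-D_j/2}$-spread relative to
$S_j(w_{>j})$.

Fix $j$, $w_{>j}$, $\alpha$ and the matrices $P_i$ with $i>j$. Keep only those
$x$ with $P_ix=w_i$ for $i>j$, and conjugate their $A_x$ by
$S_j(w_{>j})^{-1/2}$. The resulting matrices $A_x'$ have sum at most $I$ and
norms at most $2^{-g^{29}/2}$. Put $\xi_i(x)=e(\alpha(P_jx)_i)$ and
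\[
Y_i=\sum_x\Big[\bigotimes_{i'\le i}
\begin{pmatrix}1&\overline{\xi_{i'}(x)}\\ \xi_{i'}(x)&1\end{pmatrix}
\otimes I_2^{\otimes(D_j-i)}\Big]\otimes A_x'\qquad(0\le i\le D_j).
\]
Then $Y_0\preceq I$ and $0\preceq Y_i\preceq2Y_{i-1}$. With respect to the $i$th
tensor factor, $Y_i-Y_{i-1}$ has zero diagonal blocks and off-diagonal blocks
$Z=\sum_x\xi_i(x)A_x''$ and $Z^*$. Here the psd matrices $A_x''$ are determined
by the earlier rows of $P_j$, and
$\sum_x(A_x'')^2\preceq4^{D_j}2^{-g^{29}/2}I$.

For $u$ uniform in $[0,n)$ we have $|\EE e(\alpha u)|\le2/n$. So the matrix
$(\EE\,\overline{\xi_i(x)}\xi_i(x'))_{x,x'}$ has absolute row sums at most
$(1+2/n)^n\le e^2$. Hence
\[
\EE_{i-1}(Y_i-Y_{i-1})^2\preceq e^24^{D_j}2^{-g^{29}/2}I\preceq2^{-g^{29}/4}I .
\]
By Corollary~\ref{cor:growth}, $\|Y_{D_j}\|\le n^{O(g)}\le2^{D_j/2}$ except with
probability $2^{-10n}$. Since
$2^{-D_j}Y_{D_j}=\sum_x\Phi_\alpha(P_jx)\Phi_\alpha(P_jx)^*\otimes A_x'$, a union
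bound proves the claim. From now on fix $L_0$, and fix matrices $P_j$ for which
the claim holds.

\emph{Step 2: the remainders.} We construct psd matrices $R_j(s,w_{>j})$, for
$0\le j\le q$ and $s\in\ZZ^m$, that depend only on $L_1,\dots,L_j$ and satisfy
\begin{equation}\label{eq:dominated}
\sum_sR_j(s,w_{>j})\preceq G_{j+1}(w_{>j}).
\end{equation}
Let $R_0(s,w_{>0})$ be the sum of the $A_x$ with $L_0x=s$ and $P_ix=w_i$ for all
$i$. Given $R_{j-1}$, fix $(s,w_{>j})$ and put $Q_w=R_{j-1}(s,w,w_{>j})$. By
Step~1 and \eqref{eq:dominated}, this family is $\beta$-spread relative to
\[
S'=\sum_wQ_w+\beta S_j(w_{>j}).
\]
Apply Proposition~\ref{prop:round} to it, with the matrix $L_j$ and with
$a=a_j=8cmj$. Call the resulting remainder $Q^\circ_{s,w_{>j}}$, and define
\[
R_j(s',w_{>j})=\sum_s\EE_\lambda Q^\circ_{s,w_{>j}}(s'-s).
\]
Property (ii) preserves \eqref{eq:dominated}. It also shows that each round moves
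the support in $s$ by at most $2^Tn^4$ in each coordinate. So we may restrict $s$
to a fixed box with at most $N^m$ points.

\emph{Step 3: the last remainder has small mass.} Put
$M_j=\gamma^jI+\sum_{s,w_{>j}}R_j(s,w_{>j})$. In round $j$, the matrices $S'$ sum
to at most $M_{j-1}$, because $2\beta N^m\le\gamma^q$. Summing (ii) and (iii)
therefore gives psd matrices $F_j$ with
\[
M_j\preceq M_{j-1},\qquad M_j\preceq2\gamma M_{j-1}+F_j,\qquad
\EE_{j-1}F_j\preceq\eta M_{j-1}.
\]
Let $C_j=M_j^{1/2}M_{j-1}^{-1/2}$ and
$\Pi_j=\one[M_{j-1}^{-1/2}F_jM_{j-1}^{-1/2}>\gamma]$. Then $\|C_j\|\le1$,
$\|C_j(I-\Pi_j)\|\le\sqrt{3\gamma}\le2^{-6}$ and
$\EE_{j-1}\Pi_j\preceq(\eta/\gamma)I$. Apply Lemma~\ref{lem:product} with
$C_j''=C_j\Pi_j$ and $\rho=q/2$. It gives $\|C_q\cdots C_1\|\le2^{-2q}+Z$ with
$\EE Z\le2^{-20n}$. As $M_0\preceq2I$, we have $M_q\preceq2^{-q}I$ except with
probability $2^{-10n}$. Fix $L_1,\dots,L_q$ for which this holds.

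\emph{Step 4: it is small at every point.} For $0\le j\le q$, let $H_j(t)$ be the
sum of the $R_j(s,w_{>j})$ with $s+\sum_{i>j}L_iw_i=t$. Thus $H_0=G$. The
matrices $2^qR_q(s,w)$, labelled by $w$, have sum at most $I$ and are
$2^{q+1-qD/2}$-spread relative to $I$.

Fix $t$ modulo $2^T$. The congruence $s+L_{q+1}w\equiv t\pmod{2^T}$ consists of
$mT$ conditions on binary digits. Order them row by row, starting in each row
with the least significant digit, and expose the planes of $L_{q+1}$ in the same
order. Let $Y_i$ be $2^i$ times the sum of the matrices $2^qR_q(s,w)$ that meet
the first $i$ conditions. Then $Y_i\preceq2Y_{i-1}$. If $U$ is the $i$th plane,
then
\[
Y_i-Y_{i-1}=2^{i-1}\sum_{s,w}c_{s,w}(-1)^{U\cdot w}\,2^qR_q(s,w),
\]
where $c_{s,w}\in\{0,\pm1\}$ is determined by the earlier planes.
Lemma~\ref{lem:second} with $\alpha=1/2$ gives
$\EE_{i-1}(Y_i-Y_{i-1})^2\preceq2^{-qD/4}I$. By Corollary~\ref{cor:growth} and a
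union bound, except with probability $2^{-9n}$ we have for all $t$
\begin{equation}\label{eq:last}
H_q(t)\preceq2^{-mT-q}n^{O(g^2)}I\preceq\frac{N^{-m}}{q+1}I .
\end{equation}
The second inequality holds because $mc+g^2\log n=o(q)$.

\emph{Step 5: the flat parts.} Averaging $\bar Q$ over the grid in round $j$
gives $\pi_j*Q$. Here $\pi_j$ is a mixture of the probability distributions
$t\mapsto\prod_id^{-1}(1-|t_i|/d)_+$ on $\ZZ^m$, with sides $d$ between $2^{a_j}$
and $2^{a_j+4cm}$. Property (i) and Minkowski's inequality give
\[
\|v\|_{H_{j-1}(t)}\le\sqrt\Lambda\,\|v\|_{(\pi_j*H_{j-1})(t)}+\|v\|_{H_j(t)}.
\]
Sum over $j$, and use Cauchy--Schwarz and \eqref{eq:last}. We obtain
\begin{equation}\label{eq:flat}
G(t)\preceq(q+1)\Lambda\sum_{j=1}^q(\pi_j*H_{j-1})(t)+N^{-m}I .
\end{equation}

For a function $\psi\ge0$ on $\ZZ^m$, let $\psi^{+r}(t)$ be its maximum within
$\ell_\infty$-distance $r$ of $t$. By (ii),
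\[
\sum_t\psi(t)H_i(t)\preceq\sum_t\psi^{+r}(t)H_{i-1}(t)
\qquad\text{for }r=2^{a_i+4cm}.
\]
Consequently $(\pi_j*H_{j-1})(b+w)\preceq\sum_t\pi_j^{+r_j}(t-b)G(t)$ for
$w\in\{0,1\}^m$, where
\[
r_j=1+\sum_{i<j}2^{a_i+4cm}\le2^{a_j}/m .
\]
The function $\pi_j^{+r_j}$ has total mass at most
$(1+2r_j2^{-a_j})^m\le e^2$. So \eqref{eq:flat} proves the theorem, with
$\varphi=(q+1)\Lambda\sum_j\pi_j^{+r_j}$.
\end{proof}

\subsection{Restriction to a hidden cube}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
\emph{Normalization.} Start from a factorization of size $k\le2^{n-3g^{29}}$. As
in \cite[Lemma~6.4]{FGPRT15}, restrict to the range of $\sum_xA_x$ and rescale so
that $\sum_xA_x=I$. Then $\trace B_f=\sum_xf(x)$, and the set $X$ of points with
$\trace A_x\le2k2^{-n}$ contains at least half of the cube. With positive
probability, $n+1$ random translates $X\oplus u_i$, taken modulo two, cover the
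cube. Fix such translates.

The cone $\cQ_n$ is invariant under translations. Replace $B_f$ by
$\bigoplus_iB_{f(\cdot\oplus u_i)}$. Replace $A_x$ by the matrix whose only
nonzero block is $A_{x\oplus u_i}$, in position $i$, for one $i$ with
$x\oplus u_i\in X$. The new factorization has size at most $2^n$ and satisfies
\[
\sum_xA_x\preceq I,\qquad A_x\preceq2^{-2g^{29}}I,\qquad
\trace B_f\le(n+1)2^n\max f .
\]

\emph{A common upper bound.} Stack $p=n'/m=g^{14}$ independent copies
$L^1,\dots,L^p$ of the matrix in Theorem~\ref{thm:harnack} to form an
$n'\times n$ matrix $L$. Let $G(t)=\sum_{Lx=t}A_x$ and
$\Lambda_0=1+\sum_t\varphi(t)$. Split $b\in[0,N)^{n'}$ and $w\in\{0,1\}^{n'}$
into $p$ blocks of length $m$. The function
$\varphi_i(t)=(\varphi(t-b_i)+N^{-m})/\Lambda_0$ has mass at most one on
$[0,N)^m$. Put
\[
G^i=\sum_xA_x\prod_{j\le i}\varphi_j(L^jx)\prod_{j>i}\one[L^jx=b_j+w_j]
\qquad(0\le i\le p).
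\]
Let $A_x'$ be the $x$th summand of $G^i$ with the factor $j=i$ omitted. This
family is independent of $L^i$. Theorem~\ref{thm:harnack}, applied to it with
$S=\sum_xA_x'+2^{-g^{29}}I$, gives
$G^{i-1}\preceq\Lambda_0G^i+2^{-g^{29}}I$. There are at most $2^n$ triples
$(i,b,w)$. So with probability at least $1-2^{-n}$, for all $b$ and $w$,
\begin{equation}\label{eq:common}
G(b+w)\preceq\Lambda_0^pS_b,\qquad\text{where }S_b=G^p+p2^{-g^{29}}I .
\end{equation}
Note that $S_b$ does not depend on $w$.

\emph{Choice of the cube.} Let $\nu(t)$ be the number of $x$ with $Lx=t$, viewed
as a function on $(\ZZ/N\ZZ)^{n'}$, and let $b$ maximize $\nu$. Then
$\nu(b)\ge2^nN^{-n'}=2^{n-O(g^{28})}$. We have
$|\widehat\nu(\theta)|=2^n\prod_u|\cos(\pi\theta\cdot u)|$, where $u$ runs over
the columns of $L$. Suppose that $|\theta_i|\ge n^{-2}$ for some $i$, and average
over row $i$ of the uniform summand of $L$. Each squared cosine then has mean at
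most $3/4$, independently, so $\EE|\widehat\nu(\theta)|\le2^n(3/4)^{n/2}$.

Apply Lemma~\ref{lem:smooth} at scale $n^2$ in coordinate $i$, with Fourier
inversion in the other coordinates. By Markov's inequality, with probability at
least $1/2$ we get $|\nu(t+e_i)-\nu(t)|=O(n^{-2})\,\nu(b)$ for all $t$ and $i$.
We can therefore fix $L$ so that \eqref{eq:common} holds and
$\nu(b+w)\ge\nu(b)/2$ for all $w\in\{0,1\}^{n'}$.

\emph{The factorization.} Let $F\in\cQ_{n'}$ have coefficients in $[-1,1]$. For
$t\in\ZZ^{n'}$, let $w$ be the nearest point of $\{0,1\}^{n'}$, and put
$d_i=|t_i-w_i|$. Then
\[
|F(t)-F(w)|\le n'\sum_id_i(d_i+1)=n'\sum_it_i(t_i-1).
\]
So $\tilde F(t)=F(t)+n'\sum_it_i(t_i-1)$ is nonnegative on $\ZZ^{n'}$ and agrees
with $F$ on the cube. Thus $f(x)=\tilde F(Lx-b)$ defines an element of $\cQ_n$,
with $\max f\le n^{O(1)}N^2$. Put
\[
A_w^{\rm new}=\frac{\nu(b)}{2\Lambda_0^p\,\nu(b+w)}\,S_b^{-1/2}G(b+w)S_b^{-1/2},
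\qquad
B_F^{\rm new}=\frac{2\Lambda_0^p}{\nu(b)}\,S_b^{1/2}B_fS_b^{1/2}.
\]
Then $A_w^{\rm new}\preceq I$ and
$\langle A_w^{\rm new},B_F^{\rm new}\rangle=F(w)$. Finally,
\[
\langle S_b,B_f\rangle\le\big(\nu(b)+p2^{-g^{29}}(n+1)2^n\big)\max f
\le2\nu(b)\max f .
\]
Hence $\trace B_F^{\rm new}\le4\Lambda_0^p\max f=2^{O(g^{16}\log^2g)}$. The other
elements of $\cQ_{n'}$ are handled by scaling.
\end{proof}

\section{Noise and bounded independence}\label{sec:noise}

The parameters of Section~\ref{sec:maps} are no longer in force. A matrix-valued
function on $\{\pm1\}^r$ has an expansion $V(y)=\sum_S\widehat V(S)y^S$, where
$y^S=\prod_{i\in S}y_i$. The noise operator $T_z$ multiplies $\widehat V(S)$ by
$z^{|S|}$. For $0\le z\le1$ it is an average of translations. For $|z|<1$ and
$U\subseteq\{1,\dots,r\}$ put
\[
V_z^U(y)=(1-z^2)^{|U|/2}\sum_{S\supseteq U}z^{|S\setminus U|}y^{S\setminus U}\widehat V(S).
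\]
For real $z$ and any $\zeta$, the binomial theorem gives
\begin{equation}\label{eq:gen}
\sum_U\Big(1-\frac\zeta{1-z^2}\Big)^{|U|}(V_z^U)^*V_z^U
=\sum_{S,S'}(1-\zeta)^{|S\cap S'|}z^{|S\triangle S'|}y^{S\triangle S'}
\widehat V(S)^*\widehat V(S').
\end{equation}
In particular $\sum_U(V_z^U)^*V_z^U=T_z(V^*V)$.

\subsection{Square roots of noisy functions}
The next lemma is a variant, in the semidefinite order, of
\cite[Lemmas~3.3 and~3.7]{KL26}. The method of proof is that of Kothari and Lin.

\begin{lemma}\label{lem:root}
For large $H$ there is $\kappa=H^{-o(1)}$, with $0<\kappa\le1/16$, such that the
following holds. Every function $Q$ on $\{\pm1\}^r$ with $0\preceq Q\preceq I$
satisfies $T_{e^{-2}}Q=W^*W+R$ for some matrix-valued functions $W$ and $R$ with
\[
0\preceq R\preceq e^{-H}I,\qquad
\sum_Se^{\kappa|S|}\widehat W(S)^*\widehat W(S)\preceq e^HI .
\]
\end{lemma}

\begin{proof}
Let $V=Q^{1/2}$. For a function $\psi\ge0$ on the nonnegative integers, put
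$E_z[\psi]=\sum_U\psi(|U|)(V_z^U)^*V_z^U$. Then
$0\preceq E_z[\psi]\preceq(\sup\psi)I$. For $0<z'<z<1$ we have
\begin{equation}\label{eq:thin}
T_{z'/z}E_z[\psi]=E_{z'}[\psi'],\qquad\text{where }
\psi'(j)=\EE\,\psi\Big(\Bin\Big(j,\frac{1-z^2}{1-z'^2}\Big)\Big).
\end{equation}
Indeed, \eqref{eq:gen} gives this for exponential functions $\psi$, and these
span all functions on $\{0,\dots,r\}$.

Put $p=\lceil\sqrt{\log H}\,\rceil$ and $b=(2H)^{1/p}$. For $0\le i\le p$, let
$\ell_i=4b(2b)^i$, and define $z_i=e^{-s_i}$ by $1-z_i^2=b^i/(4H)$. Then
$z_p^2=1/2$ and $s_i\le b^i/(4H)$. Let $\psi_0$ be the indicator function of $0$.
For $i\ge1$ put
\[
\psi_i'(j)=\EE\,\psi_{i-1}(\Bin(j,1/b)),\qquad
\psi_i(j)=\psi_i'(j)\,\one[j\le\ell_i].
\]
Let $R_0=E_{z_0}[1-\psi_0]$ and $R_i=E_{z_i}[\psi_i'-\psi_i]$. By
\eqref{eq:thin},
\begin{equation}\label{eq:split}
T_{z_p}Q=E_{z_p}[\psi_p]+\sum_{i=0}^pT_{z_p/z_i}R_i .
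\end{equation}

The matrix $R_0=T_{z_0}(V^2)-(T_{z_0}V)^2$ is a variance, and
$\|V-I/2\|\le1/2$. So $R_0\preceq\epsilon_0I$ with $\epsilon_0=1/4$. For $i\ge1$
and $j>\ell_i$, the variable $\Bin(j,1/b)$ has mean above $2\ell_{i-1}$. So the
Chernoff bound gives $R_i\preceq\epsilon_iI$ with
$\epsilon_i=e^{-\ell_{i-1}/4}\le e^{-b^i}$. For large $H$ it follows that
\begin{equation}\label{eq:renewal}
\sum_{i=0}^p\epsilon_ie^{Hs_i}\le\tfrac12 .
\end{equation}

Stack the matrices $\psi_p(|U|)^{1/2}V_{z_p}^U$ into $W_0$, so that
$E_{z_p}[\psi_p]=W_0^*W_0$. Let $\kappa=H/(8\ell_p)=H^{-o(1)}$. Since
$\sum_S\widehat V(S)^*\widehat V(S)\preceq I$,
\[
\sum_Se^{\kappa|S|}\widehat W_0(S)^*\widehat W_0(S)
\preceq\max_je^{\kappa j}\Pr[\Bin(j,\tfrac12)\le\ell_p]\,I\preceq e^{H/2}I .
\]
Here we used that the probability is at most $e^{-j/16}$ for $j>4\ell_p$.

Now expand $T_{e^{-2}}Q$ recursively. A \emph{term} has the form
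$\epsilon\,T_{e^{t-2}}Q'$ with $0\preceq Q'\preceq I$; initially $\epsilon=1$ and
$t=0$. If $t\le1$, apply \eqref{eq:split} to $Q'$. This replaces the term by
$\epsilon$ times an average of translates of a square $W_0^*W_0$ as above,
together with new terms with parameters $(\epsilon\epsilon_i,\,t+s_i)$. The
process stops, and $t\le2$ throughout.

By \eqref{eq:renewal}, the sum of $\epsilon e^{Ht}$ over the terms of generation
$j$ is at most $2^{-j}$. So the final terms, which have $t>1$, add up to a
function $R$ with $0\preceq R\preceq e^{-H}I$, and the squares have total weight
at most $2$. Stack their weighted factors into $W$. Translation does not change
$\widehat W_0(S)^*\widehat W_0(S)$, so the required bound follows from
$2e^{H/2}\le e^H$.
\end{proof}

\subsection{An almost positive test}
Let $r$ be a power of two with $g^{35/2}\le r<2g^{35/2}$, and put
\[
h=g^{17},\qquad H=560h,\qquad d=2\Big\lfloor\frac h{\sqrt{\log r}}\Big\rfloor,\qquad
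\Theta=r\sqrt{10h\ln r},\qquad \theta=\frac{4\Theta}{r^{3/2}}=r^{-\Omega(1)}.
\]
Let $y\in\{\pm1\}^r$ be random and \emph{$2h$-wise uniform}, meaning that any
$2h$ of its coordinates are independent and uniform. Following \cite{PP26}, we
use the truncated noise kernel
\[
K_\rho(s,y)=\sum_{|S|\le d}\rho^{|S|}s^Sy^S\qquad(s\in\{\pm1\}^r).
\]
Since $d\le h$, for $\theta\le\rho\le e^2\theta$ and every $s$ we have
\begin{equation}\label{eq:kernel}
\EE_yK_\rho(s,y)=1,\qquad \EE_yK_\rho(s,y)\,y=\rho s,\qquad
\EE_yK_\rho(s,y)^2\le\Big(\frac{e\rho^2r}d\Big)^d=e^{o(h)}.
\end{equation}

\begin{proposition}\label{prop:test}
Let $0\preceq A(y)\preceq I$, and put $\tilde A(s)=\EE_yK_\theta(s,y)A(y)$. There
are projections $P(s)$ such that, for uniform $s$, $\EE_sP(s)\preceq e^{-H/4}I$,
and for every $s$ and every unit vector $v$,
\[
v^*\tilde A(s)v\ge-e^{-H/4}-e^{o(h)}\|P(s)v\| .
\]
\end{proposition}

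\begin{proof}
We first show that $\EE_s\langle\tilde A(s),\sigma(s)\rangle\ge-e^{-H/2}$
whenever $0\preceq\sigma(s)\preceq\tau$ for a state $\tau$. Write
$\sigma=\tau^{1/2}Q\tau^{1/2}$ with $0\preceq Q\preceq I$, apply
Lemma~\ref{lem:root} to $Q$, and put $\rho=e^2\theta$. The quantity to be bounded
is
\[
\EE_y\Big\langle\tau^{1/2}A(y)\tau^{1/2},\
\EE_sK_\rho(s,y)\big(W(s)^*W(s)+R(s)\big)\Big\rangle .
\]
By \eqref{eq:kernel}, the contribution of $R$ is at most $e^{-H+o(h)}$ in
absolute value.

Stack the matrices $W_z^U$ into $F_z$, and expand $F_z=\sum_iz^iF^{(i)}$. The
function $F^{(i)}$ has degree at most $i$ in $y$. For real $z$ we have
$T_z(W^*W)=F_z^*F_z$. Truncating this power series at degree $d$ gives
\begin{equation}\label{eq:taylor}
\EE_sK_\rho(s,y)W(s)^*W(s)=\sum_{i+j\le d}\rho^{i+j}F^{(i)}(y)^*F^{(j)}(y).
\end{equation}
For complex $z$ of modulus $z_0=\sqrt{\kappa/2}$, the average of
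$\|F_z\tau^{1/2}\|_F^2$ over the whole cube is
\[
\sum_S\big(|1-z^2|+|z|^2\big)^{|S|}\|\widehat W(S)\tau^{1/2}\|_F^2\le e^H .
\]
By Cauchy's estimate, the average of $\|F^{(i)}\tau^{1/2}\|_F^2$ is at most
$e^Hz_0^{-2i}$. For $i\le d$ this average equals the expectation over $y$, by
bounded independence.

The terms of \eqref{eq:taylor} with $i,j\le d/2$ add up to a psd matrix. By
Cauchy--Schwarz, the other terms contribute at most
$(d+1)^2e^H(\rho/z_0)^{d/2}$ in absolute value. This is at most $e^{-H}$, because
$\rho/z_0=r^{-\Omega(1)}$ and $H=o(d\log r)$. The first claim follows.

Lemma~\ref{lem:dual} now provides $F(s)\succeq0$ with $\tilde A(s)\succeq-F(s)$
and $\EE_sF(s)\preceq e^{-H/2}I$. Let $P(s)=\one[F(s)>e^{-H/4}]$. Then
$(I-P)\tilde A(I-P)\succeq-e^{-H/4}I$, and the rest of $v^*\tilde Av$ is at most
$2\|\tilde A\|\,\|Pv\|$ in absolute value. Finally $\|\tilde A\|\le e^{o(h)}$ by
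\eqref{eq:kernel}.
\end{proof}

\section{A lower bound for bounded factorizations}\label{sec:lower}

Factors of size $2^n$ have room for a separate block for every string $s$, so
Proposition~\ref{prop:test} alone gives no contradiction. We therefore let $s$
vary with a second string $x$, through a random matrix with $r^2\gg n$ entries.

\subsection{The inequalities}
Evaluate a uniformly random polynomial of degree less than $2h$ at all points of
the field with $r$ elements, and record the first bit of each value as a sign.
The resulting string is $2h$-wise uniform. It is uniformly distributed on a code
$\mathcal C\subseteq\{\pm1\}^r$ with at most $r^{2h}$ words. Below, $\EE_x$ and
$\EE_y$ are averages over $\mathcal C$.

Let $J$ be an $r\times r$ matrix of independent standard Gaussian entries. With
probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\|J\|\le3\sqrt r,\qquad \max_{x,y\in\mathcal C}y^TJx\le\Theta,\qquad
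\EE_x\sum_i|(Jx)_i|\ge r^{3/2}/2 .
\end{equation}
The first bound is standard. The second is a union bound over at most $r^{4h}$
Gaussian variables of variance $r^2$. The third is Chebyshev's inequality, since
its left side has mean $\sqrt{2/\pi}\,r^{3/2}$ and variance at most $r^2$.

\begin{lemma}\label{lem:average}
For $x\in\mathcal C$ and $s\in\{\pm1\}^r$, let $P_x(s)$ be projections of size at
most $2^n$ with $\EE_sP_x(s)\preceq e^{-H/4}I$. Then
$\|\EE_xP_x(\sign Jx)\|\le e^{-h/2}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $\ell=n/h=g^{13}$, and draw $x_1,\dots,x_\ell$ independently from
$\mathcal C$. Let $V_i$ be the span of $x_1,\dots,x_i$. Call $i$ \emph{good} if
the projection of $x_i$ on $V_{i-1}$ has squared length at most $15h$. Given the
earlier vectors, the $h$th moment of this squared length is the same as for a
uniform sign vector. By Jensen's inequality it is at most $(\pi/2)^h$ times the
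corresponding Gaussian moment, hence at most
$(\pi/2)^h(\ell+2h)^h\le(5h)^h$. So $i$ fails to be good with conditional
probability at most $e^{-h}$.

Fix the $x_i$, and put $P_i=P_{x_i}(\sign Jx_i)$. Let $i$ be good. Condition on
the restriction of $J$ to $V_{i-1}$, which determines $P_1,\dots,P_{i-1}$, and
suppose that this restriction has norm at most $3\sqrt r$. Then $Jx_i/\sqrt r$ is
Gaussian with mean $\mu$ and covariance $(1-\delta)I$, where $\|\mu\|^2\le135h$
and $\delta\le15h/r$. Its density with respect to the standard Gaussian measure
has second moment
\[
(1-\delta^2)^{-r/2}e^{\|\mu\|^2/(1+\delta)}\le e^{136h}.
\]
Apply Cauchy--Schwarz to $v^*P_iv\in[0,1]$ for each unit vector $v$. It shows
that the conditional expectation of $P_i$ is at most $e^{68h-H/8}I=e^{-2h}I$.

Let $\Omega$ be the event $\|J\|\le3\sqrt r$. It implies the same bound for every
restriction of $J$. If $j$ indices are good, successive conditioning therefore
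gives $\EE_J\one_\Omega\|P_\ell\cdots P_1\|_F^2\le2^ne^{-2hj}$. Put
$\bar P=\EE_xP_x(\sign Jx)$. Since $\bar P^\ell$ is the average of
$P_\ell\cdots P_1$ over the $x_i$, we obtain
\[
\EE_J\one_\Omega\|\bar P\|^\ell\le2^{n/2}\,\EE e^{-hj}
\le2^{n/2}(2e^{-h})^\ell\le(2e^{-0.65h})^\ell .
\]
Now use Markov's inequality.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By fast multipoint evaluation \cite[Chapter~10]{GG13}, the map from polynomials
to codewords is computed by a circuit with $r(\log r)^{O(1)}$ AND and NOT gates.
Take two copies of this circuit, with outputs $x$ and $y$, and assign one of the
$n'$ Boolean variables to each input and each gate. The entries of $x$ and $y$
are then affine functions of these variables. To a gate $w_3=w_1\wedge w_2$
attach the penalty $w_1w_2-2w_1w_3-2w_2w_3+3w_3$, and to a gate $w_2=\neg w_1$
attach $(w_1+w_2-1)^2$. The sum $\Psi$ of all penalties is a quadratic
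polynomial. It vanishes on correct computations, and it is at least one at all
other points of the cube.

Suppose that a $\Gamma$-bounded factorization of $\cQ_{n'}$ of size at most $2^n$
is given. For $x,y\in\mathcal C$, fix a correct computation with these outputs,
and let $A(x,y)$ be its factor. Apply Proposition~\ref{prop:test} to each
function $A(x,\cdot)$, obtaining $\tilde A_x$ and $P_x$. Fix $J$ that satisfies
\eqref{eq:typical} and the conclusion of Lemma~\ref{lem:average}. Then
\[
Z=\EE_x\tilde A_x(\sign Jx)\succeq-\big(e^{-H/4}+e^{o(h)}e^{-h/4}\big)I
\succeq-e^{-h/5}I .
\]

By \eqref{eq:typical}, the quadratic polynomial $\Theta-y^TJx+3r^{3/2}\Psi$ is
nonnegative on $\{0,1\}^{n'}$. Its coefficients are $n^{O(1)}$. So there is
$B\succeq0$ with $\trace B\le n^{O(1)}\Gamma$ and
$\langle A(x,y),B\rangle=\Theta-y^TJx$ for all $x,y\in\mathcal C$. By
\eqref{eq:kernel} and \eqref{eq:typical},
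\[
\langle Z,B\rangle=\Theta-\theta\,\EE_x\sum_i|(Jx)_i|\le-\Theta\le-1 .
\]
Hence $\trace B\ge e^{h/5}$, and $\ln\Gamma\ge h/6$.
\end{proof}

\section{Open questions}\label{sec:open}

We made no attempt to optimize the exponent $29/30$. The number of rounds in
Theorem~\ref{thm:harnack} suggests that a much smaller error term would need a
different argument.

\begin{problem}
Is $\rankpsd(\COR_n)\ge2^n/n^{O(1)}$?
\end{problem}

The matrices in Corollary~\ref{cor:ranks} have far more columns than rows. Our
proof uses this, because it picks a column after seeing all the row factors.

\begin{problem}
Are there square $p\times p$ nonnegative matrices of rank $p^{o(1)}$ and psd rank
$p^{1-o(1)}$?
\end{problem}

\end{document}
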